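# A short convergence proof for modified parallel multisplitting iterative methods for non-Hermitian positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ have positive definite Hermitian part $H$ and skew-Hermitian part $S$. Wang, Meng and Yong proved that two multisplitting methods with optimized weights for $Ax=b$ converge if the first splitting matrix is Hermitian and satisfies $M\succ\frac12(H+S^*H^{-1}S)$. One of the two methods also needs a conjugacy condition on the other splittings. We give a shorter proof of this result, including its rate estimate. The main step is to complete the square in a single Hermitian form in two ways. This shows that the condition on $M$ is equivalent to contractivity of the first splitting in the $M^{-1}$-norm of the residual, without computing $A^{-1}$. One orthogonality relation then handles both methods, for real or complex data. We also recover the convergence theorem of these authors for block diagonal splittings with fixed weights.

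**Keywords** Parallel multisplitting · Optimal weights · Non-Hermitian positive definite matrix · Hermitian form · Convergence

**Mathematics Subject Classifications (2010)** 65F10 · 15A06

## 1 Introduction and preliminaries

For a linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n, \tag{1.1}$$

the multisplitting method of O'Leary and White [4] takes $m$ splittings $A=M_i-N_i$ with nonsingular $M_i$ and computes

$$M_ix_i^{(k)}=N_ix^{(k-1)}+b,\qquad x^{(k)}=\sum_{i=1}^mE_ix_i^{(k)},\qquad k=1,2,\dots. \tag{1.2}$$

The $m$ systems can be solved in parallel. The weighting matrices $E_i$ are diagonal and nonnegative, and their sum is $I$.

When $A$ is non-Hermitian positive definite, sufficient conditions for the convergence of a single splitting were given by Wang and Bai [7]. Zhang, Luo and Zhu [9] studied (1.2) with fixed weights and a hypothesis on every splitting. Wang, Meng and Yong [8] chose the weights anew at each step. Their main result [8, Theorems 3.5 and 3.6] is that only one splitting then has to converge, subject to a conjugacy condition for one of their two methods. Spillane [6] analysed minimal residual methods in the same weighted norm as [8]. Those methods minimize over a set containing the previous iterate, which need not be the case in [8].

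The proof in [8] has two parts:

- The contraction property of the first splitting is reduced to $M^{-1}\prec A^{-1}+(A^*)^{-1}$. The right side is evaluated using a square root of the Hermitian part of $A$, and the inequality is then inverted.
- The residual functional is expanded in all the weights and differentiated. The corresponding details for the second method are omitted.

The evaluation in the first part could be replaced by the known formula for the Hermitian part of $A^{-1}$ (see [3]). That argument still needs the formula, the reduction to it, and the fact that inversion reverses the order of positive definite matrices.

The purpose of this paper is to prove the main result of [8] at full strength without these three ingredients, and without the expansion in the weights. Our proof consists of

- two ways of completing the square in one Hermitian form, which give both directions of the contraction criterion at once;
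- one orthogonality relation, which gives convergence and the rate for both methods at once.

No result of [8] is assumed. The algorithms and the theorems are due to [8], as are the use of orthogonality and the averaging argument in Theorem 3.2. Our device is also classical in itself. It compares the two Schur complements of a Hermitian block matrix [2, Section 7.7], here after a change of variables, in the spirit of the energy identities behind the Householder–John theorem (see [5]). The contribution is its application to the criterion of [8], for which we know no earlier source.

We now fix the notation. The conjugate transpose of $X$ is $X^*$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. For Hermitian $X$ and $Y$, we write $X\succ Y$ ($X\succeq Y$) if $X-Y$ is positive definite (semidefinite). Put

$$H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*).$$

As in [8], the matrix $A$ is called positive definite if $H\succ0$. It is then nonsingular, and multiplying out $(H-S)H^{-1}(H+S)$ gives

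$$K:=A^*H^{-1}A=H+S^*H^{-1}S\succ0. \tag{1.3}$$

For a splitting $A=M-N$ with $M\succ0$ we define

$$(u,v)=u^*M^{-1}v,\qquad \|v\|=(v,v)^{1/2},\qquad \gamma=\max_{z\ne0}\frac{\|Nz\|}{\|Mz\|}=\big\|M^{-\frac12}NM^{-\frac12}\big\|_2. \tag{1.4}$$

The last equality follows on substituting $z=M^{-1/2}u$. The angle $\varphi\in[0,\pi]$ between nonzero vectors $u,v$ is given by $\operatorname{Re}(u,v)=\|u\|\|v\|\cos\varphi$. It is the Euclidean angle between $M^{-1/2}u$ and $M^{-1/2}v$.

The residuals are $r^{(k)}=Ax^{(k)}-b$ and $r_i^{(k)}=Ax_i^{(k)}-b$. We say that an iteration has *convergence rate $q$* if

$$\|r^{(k)}\|\le e^{-qk}\|r^{(0)}\|,\qquad k=1,2,\dots. \tag{1.5}$$

This is the sense in which the rate is established in [8]. In the Euclidean norm the same bound holds with the additional factor $(\|M\|_2\|M^{-1}\|_2)^{1/2}$.

Section 2 recalls the algorithms, Section 3 contains the proofs, and Section 4 gives two small examples.

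## 2 Parallel algorithms

The three algorithms below are those of [8], with the stopping tests left out. We write $A=M_i-N_i$ for the splittings in all three, and $x^{(0)}$ is arbitrary. The local solves in (1.2) take the form

$$x_i^{(k)}=x^{(k-1)}-M_i^{-1}r^{(k-1)},\qquad r_i^{(k)}=N_iM_i^{-1}r^{(k-1)},\qquad i=1,\dots,m. \tag{2.1}$$

(I) Let all $M_i$ be Hermitian and block diagonal with respect to one partition. On the same partition, let

$$E_i=\operatorname{diag}(\alpha_{i1}I_1,\dots,\alpha_{im}I_m),\qquad \alpha_{ij}\ge0,\qquad \sum_{i=1}^mE_i=I. \tag{2.2}$$

**Algorithm 2.1** For $k=1,2,\dots$:

*Step 1.* Compute (2.1) in parallel.

*Step 2.* Set $x^{(k)}=\sum_{i=1}^mE_ix_i^{(k)}$.

(II) Let $M_1\succ0$, and use (1.4) with $M=M_1$, $N=N_1$. Put $P_i=M_1^{-1}-M_i^{-1}$. The *conjugacy condition* is

$$P_i^*A^*M_1^{-1}AP_j=0,\qquad 2\le i,j\le m,\quad i\ne j. \tag{2.3}$$

**Algorithm 2.2** For $k=1,2,\dots$:

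*Step 1.* Compute (2.1) in parallel.

*Step 2.* For $i=2,\dots,m$, put $g_i=r_i^{(k)}-r_1^{(k)}$ and

$$\alpha_i=-\frac{(g_i,r_1^{(k)})}{(g_i,g_i)},\qquad\text{with }\alpha_i=0\text{ if }g_i=0. \tag{2.4}$$

*Step 3.* Set $x^{(k)}=x_1^{(k)}+\sum_{i=2}^m\alpha_i\big(x_i^{(k)}-x_1^{(k)}\big)$.

(III) Again let $M_1\succ0$, and use (1.4) with $M=M_1$, $N=N_1$. The other splittings are arbitrary.

**Algorithm 2.3** For $k=1,2,\dots$:

*Step 1.* Compute (2.1) in parallel.

*Step 2.* Choose any $\alpha$ that minimizes $\big\|A\sum_{i=1}^m\alpha_ix_i^{(k)}-b\big\|$. The minimum may be taken over $\mathbb R^m$ or over $\mathbb C^m$.

*Step 3.* Set $x^{(k)}=\sum_{i=1}^m\alpha_ix_i^{(k)}$.

*Remark* In [8] the matrices $P_i$ also have a prescribed zero pattern, which is motivated by two lemmas on band matrices. Condition (2.3) is a separate hypothesis of [8, Theorem 3.5]. We need neither the pattern nor those lemmas.

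## 3 Analysis of convergence

We begin with the contraction criterion [8, Theorem 3.1]. The assumption $M\succ0$ costs nothing: the first condition below implies it, and the second presupposes it.

**Theorem 3.1** *Let $A=M-N$ with $H\succ0$ and $M\succ0$. Then $M\succ\frac12K$ if and only if $\gamma<1$.*

*Proof* Consider the Hermitian form

$$Q(y,z)=y^*My+z^*Mz-2\operatorname{Re}(y^*Nz),\qquad y,z\in\mathbb C^n.$$

Completing the square in $y$ gives

$$Q=\|My-Nz\|^2+\big(\|Mz\|^2-\|Nz\|^2\big). \tag{3.1}$$

Now substitute $N=M-A$ and $z=y+d$, and complete the square in $y$ once more. With $w=y+\frac12H^{-1}Ad$,

$$Q=d^*Md+2y^*Hy+2\operatorname{Re}(y^*Ad)=2w^*Hw+d^*\big(M-\tfrac12K\big)d. \tag{3.2}$$

Both $(My-Nz,\,z)$ and $(w,d)$ are obtained from $(y,z)$ by invertible linear maps. Hence $Q$ is positive definite exactly when $\gamma<1$, by (3.1), and exactly when $M\succ\frac12K$, by (3.2). □

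The next theorem is [8, Theorem 3.2]. It is included for completeness and is not used afterwards.

**Theorem 3.2** *Let $H\succ0$, and let the $M_i$ and $E_i$ be as in (I). Suppose that $M_i\succeq B\succ\frac12K$ for all $i$, where $B$ is Hermitian and block diagonal on the same partition. Then Algorithm 2.1 converges to the solution of (1.1).*

*Proof* We use the fact that $X\succeq Y\succ0$ implies $0\prec X^{-1}\preceq Y^{-1}$ [2, Section 7.7]. Let $W=\sum_iE_iM_i^{-1}$. By (2.2), each diagonal block of $W$ is a convex combination of the corresponding blocks of the $M_i^{-1}$. Thus $0\prec W\preceq B^{-1}$, and $M:=W^{-1}\succeq B\succ\frac12K$.

By (2.1), $x^{(k)}=x^{(k-1)}-M^{-1}r^{(k-1)}$. With $N=M-A$ this gives $\|r^{(k)}\|=\|NM^{-1}r^{(k-1)}\|\le\gamma\|r^{(k-1)}\|$, and $\gamma<1$ by Theorem 3.1. □

We come to the main result, which comprises Theorems 3.5 and 3.6 of [8].

**Theorem 3.3** *Let $H\succ0$, and let $M_1$ be Hermitian with*

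$$M_1\succ\tfrac12\big(H+S^*H^{-1}S\big).$$

*Let $\{x^{(k)}\}$ be generated by Algorithm 2.3, or by Algorithm 2.2 under condition (2.3). Then $x^{(k)}$ converges to the solution of (1.1) for every $x^{(0)}$.*

*Suppose moreover that $0\le\theta<\pi/2$, and that the angle between $r^{(k)}$ and $r_1^{(k)}$ is at least $\theta$ whenever both are nonzero. Then the iteration has convergence rate*

$$q=-\Big(\ln\big\|M_1^{-\frac12}N_1M_1^{-\frac12}\big\|_2+\ln\cos\theta\Big)>0, \tag{3.3}$$

*where $q=\infty$ if $N_1=0$.*

*Proof* Fix $k$ and write $r=r^{(k)}$, $r_1=r_1^{(k)}$. In both algorithms,

$$\operatorname{Re}(r,\,r-r_1)=0. \tag{3.4}$$

Indeed, in Algorithm 2.3 the admissible residuals form an affine set containing $r_1$, and $r$ is its shortest element. In Algorithm 2.2 we have $r-r_1=\sum_i\alpha_ig_i$, and the vectors $g_i=AP_ir^{(k-1)}$ are pairwise orthogonal by (2.3). Hence $(g_i,r)=(g_i,r_1)+\alpha_i(g_i,g_i)=0$ for each $i$, by (2.4).

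If $r\ne0$, then (3.4) gives $r_1\ne0$ and $\|r\|^2=\|r\|\|r_1\|\cos\varphi$, where $\varphi\ge\theta$ is the angle between $r$ and $r_1$. Since $r_1=N_1M_1^{-1}r^{(k-1)}$, it follows that

$$\|r^{(k)}\|\le\cos\theta\,\|r_1\|\le\gamma\cos\theta\,\|r^{(k-1)}\|. \tag{3.5}$$

This is trivially true if $r=0$. By Theorem 3.1, $\gamma<1$, so iterating (3.5) proves (3.3). The choice $\theta=0$ is always allowed. Therefore $r^{(k)}\to0$, and $x^{(k)}\to A^{-1}b$. □

*Remark* For complex vectors the angle is sometimes defined with $|(u,v)|$ in place of $\operatorname{Re}(u,v)$. That angle is never larger than ours, so Theorem 3.3 holds under either convention. Values $\theta\ge\pi/2$ add nothing, since (3.4) forces $\varphi<\pi/2$ whenever $r\ne0$.

## 4 Numerical results

The following two examples are worked out exactly by hand. They concern the sharpness and the hypotheses of Theorem 3.3. For experiments on a convection-diffusion problem we refer to [8], and for a related parallel minimization scheme to [1].

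**Example 4.1** (The rate (3.3) can be attained.) Let $b$ and $x^{(0)}$ be real with $r^{(0)}\neq0$, and take $m=2$,

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A=I-J,\qquad M_1=2I,\qquad M_2=2J.$$

Here $H=I$ and $K=2I$, so $M_1\succ\frac12K$. Condition (2.3) is vacuous, and no zero pattern is imposed on $P_2$. From (2.1),

$$r_1^{(k)}=\tfrac12(I+J)r^{(k-1)},\qquad r_2^{(k)}=\tfrac12(3I+J)r^{(k-1)}.$$

In Algorithm 2.2 we therefore have $g_2=r^{(k-1)}$, $\alpha_2=-\frac12$ and $r^{(k)}=\frac12Jr^{(k-1)}$. The angle between $r^{(k)}$ and $r_1^{(k)}$ is always $\pi/4$, and $\gamma=1/\sqrt2$. Thus (3.5) is an equality at every step with $\theta=\pi/4$, although the second splitting diverges (Table 1).

**Table 1** Exact residual ratios in Example 4.1

| Method | $M_1-N_1$ | $M_2-N_2$ | Algorithm 2.2 |
|---|---|---|---|
| $\lVert r^{(k)}\rVert/\lVert r^{(k-1)}\rVert$ | $1/\sqrt2$ | $\sqrt{10}/2$ | $1/2$ |

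**Example 4.2** (The hypothesis $H\succ0$ is needed.) Positive definiteness of $A$ is the standing assumption of [8], but it is not repeated in the statement of Theorem 3.6 there. To see that it cannot be dropped, take $n=2$, $m=1$ and

$$A=-I,\qquad M_1=I,\qquad b=(-1,0)^T.$$

Then $M_1\succ-\frac12I=\frac12(H+S^*H^{-1}S)$. Algorithm 2.3 projects the solution $(1,0)^T$ orthogonally onto the line spanned by $x_1^{(k)}=2x^{(k-1)}+b$. Starting from $x^{(0)}=\frac14(1,\sqrt3)^T$, it produces

$$x^{(k)}=\tfrac14\big(1,\,(-1)^k\sqrt3\big)^T,$$

which does not converge.

## References

1. Huang, C.-M., O'Leary, D.P.: A Krylov multisplitting algorithm for solving linear systems of equations. Linear Algebra Appl. **194**, 9–29 (1993)
2. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press, Cambridge (2013)
3. Mathias, R.: Matrices with positive definite Hermitian part: inequalities and linear systems. SIAM J. Matrix Anal. Appl. **13**, 640–654 (1992)
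4. O'Leary, D.P., White, R.E.: Multi-splittings of matrices and parallel solution of linear systems. SIAM J. Algebraic Discrete Methods **6**, 630–640 (1985)
5. Ortega, J.M., Plemmons, R.J.: Extensions of the Ostrowski–Reich theorem for SOR iterations. Linear Algebra Appl. **28**, 177–191 (1979)
6. Spillane, N.: Hermitian preconditioning for a class of non-Hermitian linear systems. arXiv:2304.03546 (2023)
7. Wang, C.-L., Bai, Z.-Z.: Sufficient conditions for the convergent splittings of non-Hermitian positive definite matrices. Linear Algebra Appl. **330**, 215–218 (2001)
8. Wang, C.-L., Meng, G.-Y., Yong, X.-R.: Modified parallel multisplitting iterative methods for non-Hermitian positive definite systems. Adv. Comput. Math. (published online 2011). DOI 10.1007/s10444-011-9262-8
9. Zhang, C.-Y., Luo, S., Zhu, Y.: On parallel multisplitting methods for non-Hermitian positive definite linear systems. arXiv:1410.3197 (2014)
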